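# Latent Groups With Almost as Many Covariates as Patients: The Sharp Limit of Affine-Invariant Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under group-wise unconfoundedness, treatment effects are estimated within latent groups that may differ only in the covariance of their covariates. The Mahalanobis criterion used to find such groups is affine-invariant, but it degenerates once a group has fewer members than there are covariates. I ask how many covariates $p$ any affine-invariant classifier can use with $N$ patients. For a fixed number of Gaussian groups, the worst-case answer is $N$ minus a term of order $\sqrt{N\log N}$. I find the sharp constant, which is determined by an electrical network on the groups, and the sharp exponent of the misclassification rate. A polynomial-time algorithm attains both without knowing any parameter. The threshold for a vanishing misclassification rate is $N-p\gg\sqrt N$. Within-group treatment effects can be estimated as precisely as with known groups even when $p/N\to1$.

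**JEL Codes:** C21; C38; C55.

**Keywords:** Unobserved Heterogeneity, Weighted K-means, Mahalanobis Distance, Affine Invariance, Many Covariates, Exact Recovery.

## 1 Introduction

Cohort studies record many characteristics of each patient. An analyst who wants to sort patients into latent health states must decide how many of them to use. Langevin (2026a) builds policy rules on such states, which he estimates with a weighted K-means algorithm. His groups may share the same mean, provided their covariance matrices differ. Since his bound on the misclassification probability decreases with the number of covariates $p$, he recommends including as many as possible, and his root-$N$ result for treatment effects takes $p/N\to\infty$. Both guarantees concern the classifier evaluated at the true parameters.

The algorithm minimizes a total squared Mahalanobis distance (TSMD), which is the criterion of Scott and Symons (1971). This criterion is *affine-invariant*: the best partition does not depend on the units of the covariates or on how they are linearly recoded. When $p$ reaches the average group size, however, every partition has a singular covariance matrix and the TSMD is unbounded below. Langevin's remedy is an eigenvalue floor, which gives up invariance. Further out, at $p\ge N-1$, all samples in general position are affine images of one another, so no invariant method can work (Tyler, 2010; Pires and Branco, 2019).

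In this paper, I ask what happens between these two points. How many covariates can an affine-invariant classifier use and still find the groups?

The first contribution is a sharp answer. Let $m=N-p-1$ be the residual degrees of freedom. In the least favorable case, the misclassification rate can vanish if and only if $m\gg\sqrt N$. The threshold for classifying every patient correctly is
$$m^*=4\sqrt{N\log N/\mathcal E},$$
where $\mathcal E$ is an explicit function of the group shares and covariance matrices. The groups can therefore be recovered long after all their sample covariance matrices have become singular.

The second contribution is a polynomial-time algorithm that attains the optimal error exponent. It applies a Mahalanobis classification step to a few summaries of the residual-maker matrix. Its output yields treatment effect estimates that are asymptotically equivalent to those based on the true groups.

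The third contribution is the tool behind both results, a description of the null space of a nearly square Gaussian matrix whose rows have different covariance matrices. These matrices need not commute or be well conditioned.

This paper relates to three strands of literature. The first studies Mahalanobis-type and invariant clustering (Brubaker and Vempala, 2008; Langevin, 2026b). Chen and Zhang (2021) prove that the weighted K-means iteration is rate-optimal for unequal covariances when $p$ is bounded. Davis, Díaz and Wang (2021) treat different means and a common covariance, with $N\gg p\log N$ for an integer program and $N$ of order $p^2$, up to logarithms, for a polynomial-time method.

The second strand separates groups by their covariances using Euclidean kernels (Couillet and Benaych-Georges, 2016; Cohen-Steiner and de Vitis, 2019). These methods are not affine-invariant. The third documents the collapse of invariant statistics at $p=N-1$. Pires and Branco (2019) ask whether that collapse is gradual and discuss the matter informally. I know of no earlier recovery threshold for invariant classification by covariance when $N-p=o(N)$.

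Section 2 sets out the framework and Section 3 states the results. Section 4 works through an example, and Section 5 concludes. The proofs are in Appendix A and the algorithm is in Appendix B.

## 2 Notation and General Framework

### 2.1 Notation

Patient $i\in[N]$ has covariates $X_i\in\mathbb R^p$ and an unobserved state $S_i\in\mathcal S=\{1,\dots,\bar S\}$. Write $S=(S_1,\dots,S_N)$, and let $\mathbf X$ be the $N\times p$ matrix with rows $X_i^\top$. For $z\in\mathcal S^N$, let $\operatorname{err}(z)$ be the number of misclassified patients, minimized over permutations of the labels.

Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A superscript $+$ denotes the pseudoinverse. Positive constants $c,C$ do not depend on $N$.

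### 2.2 Affine-Invariant Classifiers

**Definition 1.** A classifier $z:\mathbb R^{N\times p}\to\mathcal S^N$ is *affine-invariant* if $z(\mathbf XT+\mathbf 1b^\top)=z(\mathbf X)$ for every invertible $T$ and every $b\in\mathbb R^p$.

Let $M$ be the orthogonal projection onto the complement of the column span of $[\mathbf 1,\mathbf X]$. This is the residual-maker matrix of a regression on all covariates, and it has rank $m=N-p-1$ when $m\ge0$. Two samples in general position have the same $M$ exactly when they are affine images of each other. Affine-invariant classifiers are therefore the functions of $M$.

## 3 Methods

### 3.1 Assumptions and Definitions

**Assumption 1.** (Gaussian groups) The pairs $(S_i,X_i)$ are i.i.d., with $\Pr[S_i=s]=\pi_s>0$ and $X_i\mid S_i=s\sim N(\mu_s,\Sigma_s)$. The number $\bar S\ge2$ is fixed and known, and $\pi$ is fixed. The means and the positive-definite matrices $\Sigma_s$ may depend on $N$.

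**Assumption 2.** (Comparable covariances) There is a constant $\kappa$ such that $\Sigma_s\preceq\kappa\Sigma_r$ for all $s,r$.

**Assumption 3.** (Nonvanishing differences in shape) For $s\ne r$, the empirical variance of the $p$ eigenvalues of $\Sigma_r^{-1}\Sigma_s$ is bounded away from zero.

Assumption 2 compares the groups with each other and does not restrict their condition numbers. Assumption 3 is a coordinate-free counterpart of Assumption 8 in Langevin (2026a), with purely proportional covariances excluded. The means are unrestricted.

**Definition 2.** For a probability vector $b$, let $\Sigma(b)=\sum_sb_s\Sigma_s$ and $\omega_s(b)=b_s\operatorname{tr}(\Sigma_s\Sigma(b)^{-1})/p$.

(i) The *balancing weights* $a$ solve $\omega(a)=\pi$. The *scale* and *shape* of group $s$ are
$$t_s=a_s/\pi_s,\qquad T_s=t_s\,\Sigma(a)^{-1/2}\Sigma_s\Sigma(a)^{-1/2}.$$

(ii) With $F_{sr}=\operatorname{tr}(T_sT_r)/p$, let
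$$L_{sr}=\pi_s\mathbb 1[s=r]-\pi_s\pi_rF_{sr},\qquad q^{sr}_l=\pi_l(F_{sl}-F_{rl}),\qquad \mathcal E_{sr}=(q^{sr})^\top L^+q^{sr}.$$

(iii) Let $\mathcal E=\min_{s\ne r}\mathcal E_{sr}$. The *error exponent* is
$$\mathcal I=\frac1{16}\min_{s\ne r}\Big\{m\log^2\frac{t_s}{t_r}+\frac{m^2}{N}\,\mathcal E_{sr}\Big\}.$$

Part (i) is a population analogue of the scaling of Tyler (1987). It gives $\operatorname{tr}T_s=p$ and $\sum_s\pi_sT_s=I$. Hence $L$ is the Laplacian of a network on the groups with conductances $\pi_s\pi_rF_{sr}$, and $\mathcal E_{sr}$ is the energy dissipated when the currents $q^{sr}$ are injected at its nodes.

**Definition 3.** Let $h_i=NM_{ii}/m$. Let $W_{ii}=0$ and
$$W_{ij}=\frac{M_{ij}^2}{M_{ii}M_{jj}}-\frac1m\qquad(i\ne j).$$
Given labels $z$, the *features* of patient $i$ form the vector $\phi_i(z)\in\mathbb R^{1+\bar S}$ with entries
$$\phi_{i0}=\sqrt{N/m}\,\log h_i,\qquad \phi_{ir}(z)=N\,\frac{\sum_{j:z_j=r}h_jW_{ij}}{\sum_{j:z_j=r}h_j}\quad(r\in\mathcal S).$$

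The first feature measures leverage. The others compare the patient's squared residual correlations across the current groups. The entrywise square of $M$ also appears in variance estimation with many covariates (Cattaneo, Jansson and Newey, 2018). Algorithm 1 alternates between computing these features and classifying them. Its output $\hat z$ depends only on $M$ and $\bar S$.

### 3.2 Main Results

**Lemma 1.** *Under Assumption 2, the vector $a$ exists and is unique, and $|b-a|\le C|\omega(b)-\pi|$ for every probability vector $b$. All $t_s$ and $F_{sr}$ lie in $[c,C]$. If Assumption 3 also holds, then $c\le\mathcal E_{sr}\le C$ for $s\neq r$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\sqrt N\ll m\ll N$. For every $\varepsilon>0$, whp*
$$\operatorname{err}(\hat z)\le Ne^{-(1-\varepsilon)\mathcal I}.$$

**Theorem 2.** *Suppose, in addition, that the means are equal. For every $\varepsilon>0$ and every affine-invariant classifier $z$, even one chosen with knowledge of the parameters, whp*
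$$\operatorname{err}(z)\ge\big\lfloor Ne^{-(1+\varepsilon)\mathcal I}\big\rfloor .$$

**Corollary 1.** *Suppose Assumptions 1–3 hold and $p\ge cN$. Let $m^*=4\sqrt{N\log N/\mathcal E}$ and fix $\varepsilon>0$.*

*(i) There is a polynomial-time affine-invariant classifier with $\operatorname{err}=o_p(N)$ if $m/\sqrt N\to\infty$, and with $\operatorname{err}=0$ whp if $m\ge(1+\varepsilon)m^*$.*

*(ii) Suppose the means are equal and all $t_s=1$. If $m\le C\sqrt N$, no affine-invariant classifier has $\operatorname{err}=o_p(N)$. If $m\le(1-\varepsilon)m^*$, every affine-invariant classifier has $\operatorname{err}\ge1$ whp.*

For the last result, let $Y_i$ be a bounded outcome and let $A_{i,d}\in[0,1]$ be adherence to treatment $d\ge1$. Suppose that $(Y_i,A_i,S_i)$ are i.i.d. with a fixed law that follows Langevin's linear specification,
$$\mathbb E[Y_i\mid A_i,S_i=s]=\beta_s+\sum_dA_{i,d}\,\tau_d(1,s),$$
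with no collinearity within any group. Let $\hat\tau(z)$ collect the least squares estimates computed within the groups given by $z$.

**Corollary 2.** *Under the conditions of Theorem 1, and up to relabeling, $\hat\tau(\hat z)-\hat\tau(S)=O_p(e^{-(1-\varepsilon)\mathcal I})$ for every $\varepsilon>0$. This difference is $o_p(N^{-1/2})$ if $\liminf m/m^*>1/\sqrt2$.*

Theorems 1 and 2 identify $\mathcal I$ as the optimal exponent for every admissible collection of covariance matrices with equal means. The case in Corollary 1(ii) occurs for every collection of shapes, because replacing each $\Sigma_s$ by $t_s\Sigma_s$ makes all scales equal to one and leaves $\mathcal E$ unchanged. Thus $m^*$ is the sharp worst-case threshold over means and scales.

To see where $m^2/N$ comes from, write $M=VV^\top$. The rows of $V$ are $N$ points in $\mathbb R^m$, known as the Gale transform of the sample. Each group has a second-moment matrix in this space. Lemma S.3 shows that these matrices fluctuate, to leading order, like a Gaussian free field on the network $L$. In a homogeneous population the conductances would be $\pi_s\pi_r$ instead of $\pi_s\pi_rF_{sr}$. The true partition therefore changes the variance of about $m^2/2$ matrix entries by a constant factor, and this information is shared among $N$ unknown labels.

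## 4 Application: Groups That Differ Only in Correlations

Take two equally likely groups with the same mean. The covariates come in independent pairs with unit variances. The correlation within a pair is $\rho\in(0,1)$ in the first group and $-\rho$ in the second, so no single covariate is informative.

Here $t_1=t_2=1$, $F_{11}=F_{22}=1+\rho^2$ and $F_{12}=1-\rho^2$. The network has one edge, with conductance $(1-\rho^2)/4$ and current $\rho^2$. Therefore
$$\mathcal I=\frac{m^2}{4N}\,\frac{\rho^4}{1-\rho^2},\qquad m^*=\frac{2\sqrt{1-\rho^2}}{\rho^2}\sqrt{N\log N}.$$
The TSMD is unbounded below on every partition once $p\ge N/2$. Invariant classification nevertheless remains exact up to $p=N-(1+\varepsilon)m^*$.

Beyond that point, informative covariates do harm. Adding only $O(\sqrt{N\log N})$ more of them takes the best invariant classifier from no errors to a nonvanishing error rate. An analyst with $p=N$ can recover every label by discarding $N^{2/3}$ pairs and running Algorithm 1. This does not contradict Theorem 2, because discarding named covariates is not an invariant operation.

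## 5 Discussion and Conclusion

Singular within-group covariance matrices do not force the analyst to abandon affine invariance. Invariance can be kept until the residual degrees of freedom fall to the order of $\sqrt{N\log N}$. The advice to include every available covariate has a precise limit there, and past it one must select covariates or commit to a metric.

The results have limitations. First, the proofs use Gaussian covariates, which is much stronger than the moment conditions in Langevin (2026a). Second, the lower bound concerns invariant classifiers and assumes equal means, although the upper bound allows any means. Third, the condition in Corollary 2 is only shown to be sufficient. Finally, the results are asymptotic, and I have not examined the algorithm in finite samples.

## A Appendix - Proofs

### A.1 Conventions

By invariance, assume $\Sigma(a)=I$ once Lemma 1 is proved. Then $\Sigma_s=T_s/t_s$ has spectrum in $[1/\kappa,\kappa]$. When $\sqrt N\ll m\ll N$, put
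$$\nu=m^2/N\to\infty,\qquad\delta=(m/N)^{1/4}\to0,\qquad\bar\Delta=1+8\sqrt{\log N/\nu}.$$
Then $\nu=m\delta^4$. Also $\delta\log^2N=o(\sqrt\nu)$, as one sees by treating $m\le N^{0.6}$ and $m>N^{0.6}$ separately.

The group sizes satisfy $|N_s-\pi_sN|\le m$ whp, and I condition on labels with this property. All error terms are uniform over such labels and over patients. Let $\mathbf 1_s\in\mathbb R^N$ be the indicator of group $s$, and let $\iota_s$ be the $s$th coordinate vector.

**Feature centers.** Define
$$\Gamma=(I-\mathbf 1a^\top)L^+(I-a\mathbf 1^\top),\qquad B=\Gamma-\operatorname{diag}(1/\pi_s),\qquad\bar W_{ij}=B_{S_iS_j}/N,$$
$$\theta_s=(\delta^{-2}\log t_s,B_{s1},\dots,B_{s\bar S}),\qquad e_i=\phi_i(S)-\theta_{S_i},\qquad\mathbf L=\operatorname{diag}(1,L).$$
Let $\Delta_{sr}^2=(\theta_s-\theta_r)^\top\mathbf L(\theta_s-\theta_r)$ and $x^{sr}=\mathbf L(\theta_r-\theta_s)/\Delta_{sr}$. Let $\sigma^2(x)=x^\top\operatorname{diag}(1,\Gamma)x$.

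Since $L\mathbf 1=0$, we have $L\Gamma(\iota_s-\iota_r)=\iota_s-\iota_r$ and $L\Gamma L=L$. It follows that
$$\mathbf L(\theta_s-\theta_r)=(\theta_{s0}-\theta_{r0},\,q^{sr}),\qquad\mathcal I=\frac{\nu}{16}\min_{s\ne r}\Delta_{sr}^2,\qquad\sigma(x^{sr})=1.\tag{1}$$
Lemma 1 gives $\Delta_{sr}\ge c$ and $|x^{sr}|\le C$.

**The centered model.** In this auxiliary model all means are zero and there is no intercept, so $m=N-p$. Here $M=VV^\top$, where the columns of $V$ are a uniformly chosen orthonormal basis of $\ker\mathbf X^\top$. Let $v_i$ be the rows of $V$, let $\hat v_i=v_i/|v_i|$, and let $V_s$ be the block of rows in group $s$. Put
$$K_s=V_s^\top V_s=a_s(I+\Xi_s),\qquad\xi_s=\operatorname{tr}\Xi_s/m,\qquad\Xi_s^\circ=\Xi_s-\xi_sI,$$
$$\Omega=\sum_sK_s\otimes\Sigma_s=I+\sum_s\pi_s\,\Xi_s\otimes T_s.$$
Let $\mathcal N$ be the convex set of tuples $K=(K_s)$ with $\sum_sK_s=I$ and $\max_s\|\Xi_s\|\le2\delta$. Summing over $j$ in Definition 3 gives the identity
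$$\phi_{ir}(S)=\frac Nm\cdot\frac{\hat v_i^\top\Xi_r\hat v_i-\xi_r}{1+\xi_r}-\mathbb 1[S_i=r]\,\frac{(1-1/m)h_i}{a_r(1+\xi_r)}.\tag{2}$$

Lemmas S.1–S.5, at the end of this appendix, do not depend on the theorems.

### A.2 Proof of Lemma 1

Assumption 2 gives $\Sigma_s/\kappa\preceq\Sigma(b)\preceq\kappa\Sigma_s$, so $b_s/\kappa\le\omega_s(b)\le\kappa b_s$. Consider
$$G(y)=p^{-1}\log\det\Big(\sum_se^{y_s}\Sigma_s\Big)-\pi^\top y.$$
With $b_s\propto e^{y_s}$, its gradient is $\omega(b)-\pi$. Its Hessian is the Laplacian with edge weights
$$b_sb_r\operatorname{tr}\big(\Sigma_s\Sigma(b)^{-1}\Sigma_r\Sigma(b)^{-1}\big)/p\ge b_sb_r/\kappa^2.$$
Up to an additive constant, $G$ is within $\log\kappa$ of $\log\sum_se^{y_s}-\pi^\top y$. So $G$ is strictly convex and coercive on $\mathbf 1^\perp$, which gives a unique $a$. Moreover $t_s\in[1/\kappa,\kappa]$.

If $|\omega(b)-\pi|\le\min_s\pi_s/2$, then $b$ is bounded away from the boundary of the simplex. In that case $G$ is uniformly strongly convex, modulo constants, between $\log a$ and $\log b$. This gives $|b-a|\le C|\omega(b)-\pi|$. For other $b$ the inequality is trivial.

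The spectrum of $T_s$ lies in $[\kappa^{-2},\kappa^2]$. This bounds $F_{sr}$ and the nonzero eigenvalues of $L$ from both sides. The entries of $q^{sr}$ sum to zero, and
$$\frac{q^{sr}_s}{\pi_s}-\frac{q^{sr}_r}{\pi_r}=\frac{\|T_s-T_r\|_F^2}{p}=:\varrho_{sr}.\tag{3}$$
Finally, $\varrho_{sr}\ge c\|T_r^{-1/2}T_sT_r^{-1/2}-I\|_F^2/p\ge c$ by Assumption 3. Hence $\mathcal E_{sr}\ge c$. ∎

### A.3 Proof of Theorem 1

The initialization follows Lei and Rinaldo (2015), and the contraction argument follows Ndaoud (2022) and Gao and Zhang (2022). Work on the event of Lemmas S.4 and S.5, and fix $\varepsilon<1/6$.

*Initialization.* Since $\|W-\bar W\|=o(1)$ and $\bar W$ has rank at most $\bar S$, the best rank-$\bar S$ approximation of $W$ is within $o(1)$ of $\bar W$ in Frobenius norm. So is the matrix obtained by replacing each of its rows by its approximate K-means center, because $\bar W$ is a competitor in the K-means problem.

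Rows of $\bar W$ from different groups are at least $c/\sqrt N$ apart, by (1). All but $o(N)$ patients therefore have a center within a third of that distance from their own row of $\bar W$. There are only $\bar S$ centers, so after relabeling $z^{(0)}$ has $o(N)$ errors.

*Effect of wrong labels.* Write $\phi_{ir}(z)=(Ww^r(z))_i$, where
$$w^r_j(z)=Nh_j\mathbb 1[z_j=r]\Big/\sum_{j':z_{j'}=r}h_{j'}.$$
Suppose $z$ has $k=o(N)$ errors. Since all $h_j\in[c,C]$, the vector $d=w^r(z)-w^r(S)$ satisfies $\sum_j|d_j|\le Ck$ and $|d|^2\le Ck$. Every entry of $\bar Wd$ is thus $O(k/N)$, and $|(W-\bar W)d|^2=o(1)k$. For each fixed $\eta>0$, simultaneously for all such $z$,
$$\#\{i:|\phi_i(z)-\phi_i(S)|>\eta\}\le o(1)\,k.\tag{4}$$

Together with $\sum_i|e_i|^2=o(N)$, this shows that the medians in Algorithm 1 satisfy $\hat\theta_s=\theta_s+o(1)$. With $\Pi_0=I-\mathbf 1\mathbf 1^\top/\bar S$ we have $\Pi_0\Gamma\Pi_0=L^+$, so $\hat L=L+o(1)$. The plug-in versions of $\Delta_{sr}$ and $x^{sr}$ therefore satisfy $\hat\Delta_{sr}=(1+o(1))\Delta_{sr}$ and $\hat x^{sr}=x^{sr}+o(1)$.

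*Contraction.* Let $\Delta_*=\min\{\bar\Delta,\min_{s\ne r}\Delta_{sr}\}$, and let $\tilde e_i$ be the approximation of $e_i$ from Lemmas S.4 and S.5. Call a patient $i$ in group $s$ *bad* if $|\tilde e_i|\ge C_1\Delta_*$, or if $(x^{sr})^\top\tilde e_i\ge(1-\varepsilon)\Delta_*/2$ for some $r\ne s$. By Lemma S.4(ii) and Markov's inequality, the number $n_b$ of bad patients satisfies, whp,
$$2n_b\le N\exp\{-(1-3\varepsilon)\nu\Delta_*^2/16\}.$$

An update from $z$ sends a patient of group $s$ to $r\neq s$ only if
$$(\hat x^{sr})^\top(\phi_i(z)-\hat\theta_s)\ge\hat\Delta_{sr}/2.$$
If the patient is not bad, this forces $|\phi_i(z)-\phi_i(S)|\ge c\varepsilon$. By (4), the successive error counts obey $k_{n+1}\le n_b+k_n/4$, and they stay $o(N)$. After $\lceil\log_2N\rceil$ updates there are at most $2n_b$ errors.

If $\Delta_*=\bar\Delta$, then $\nu\Delta_*^2/16\ge4\log N$ and $n_b=0$. Otherwise $\nu\Delta_*^2/16=\mathcal I$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

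### A.4 Proof of Theorem 2

Translate the common mean to zero. Then $M$ is a function of $\ker\mathbf X^\top$, so it suffices to treat functions of $V$ in the centered model. This raises $m$ by one and multiplies $\mathcal I$ by $1+o(1)$.

Fix $\varepsilon<1$ and put $k=Ne^{-(1+4\varepsilon)\mathcal I}$. The claim is trivial when $k<1$, so assume $k\ge1$. Let $(s,r)$ attain the minimum in (1), and write $\Delta,x,q,\varrho$ for the quantities attached to this pair. Then $\nu\Delta^2\le16\log N$, so
$$m=N^{1/2+o(1)},\qquad\delta=N^{-1/8+o(1)},\qquad|\log(t_s/t_r)|\le\delta^2\Delta=o(\delta).$$
As in Abbe, Bandeira and Hall (2016), I look for pairs of labels whose exchange raises the likelihood.

*Step 1: Many patients are ambiguous.* Let $u_i$ and $\tilde e_i$ be as in Lemma S.4. Let $\mathcal U_s$ consist of the patients in group $s$ with
$$x^\top\tilde e_i\ge(1+\varepsilon)\Delta/2,\qquad|\tilde e_i|\le C_1\Delta,\qquad|u_i|^2\le2m/N_s.$$
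Define $\mathcal U_r$ in the same way with $-x$. The last condition fails with probability at most $e^{-cm}$. For typical $K$, in the sense of Lemma S.3, Lemma S.4(ii) therefore gives
$$\Pr[i\in\mathcal U_s\mid K]=\exp\{-(1+o(1))(1+\varepsilon)^2\mathcal I\}.$$

Write $n=N_s$. One row $u_i$ has density $c_1(1-|u_i|^2)^{(n-m-2)/2}$. Two rows, stacked in a matrix $U$, have density $c_2\det(I_2-UU^\top)^{(n-m-3)/2}$ (Eaton, 1989, Ch. 7). Here $c_2=c_1(n)c_1(n-1)\le c_1(n)^2$.

By Hadamard's inequality, the joint density is at most $1+o(1)$ times the product of the marginals when both squared lengths are at most $2m/n$. Chebyshev's inequality now shows that, whp,
$$|\mathcal U_s|,\ |\mathcal U_r|\ge n_0:=Ne^{-(1+3\varepsilon)\mathcal I}\gg k.$$

*Step 2: The determinant factor.* By Lemma S.2, $V$ has density $f_S\propto\det\Omega^{-1/2}R(K)$. Exchange the labels of $i\in\mathcal U_s$ and $j\in\mathcal U_r$. This adds $Q=v_jv_j^\top-v_iv_i^\top$ to $K_s$ and subtracts it from $K_r$. It adds $Q\otimes D$ to $\Omega$, where $D=\Sigma_s-\Sigma_r$. As $\|Q\|\le C\delta^4$, the change in $-\frac12\log\det\Omega$ is
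$$\tfrac12\big(v_i^\top Hv_i-v_j^\top Hv_j\big)+\tfrac14(1+O(\delta))\|Q\|_F^2\|D\|_F^2.\tag{5}$$
Here $H=H(K)$ is the symmetric matrix with $\langle H,Q'\rangle=\operatorname{tr}(\Omega^{-1}(Q'\otimes D))$ for all symmetric $Q'$.

We have $h_i,h_j=(1+o(1))t_s$. Also $\hat v_i^\top\hat v_j=o(1)$, because $W_{ij}=o(1)$ by Lemma S.4(iii). Since $\|D\|_F^2=p(\varrho+o(1))/t_s^2$, the second term of (5) is $\nu\varrho/2+o(\nu)$.

The Neumann series for $\Omega^{-1}$ gives
$$H=\operatorname{tr}(D)I-\sum_l\pi_l\operatorname{tr}(T_lD)\,\Xi_l+H_2,\qquad\|H_2\|_F\le CN\delta\sqrt\nu,\quad\|H_2\|_*\le CN\nu.$$
The three parts contribute to (5) as follows, with all features evaluated at $S$.

- We have $\operatorname{tr}D=-(1+o(1))(p/t_s)\delta^2(\theta_{s0}-\theta_{r0})$ and $h_i-h_j=(1+o(1))t_s\delta^2(\phi_{i0}-\phi_{j0})$. The first part contributes
$$-\tfrac\nu2(\theta_{s0}-\theta_{r0})(\phi_{i0}-\phi_{j0})+o(\nu\Delta^2).$$
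- We have $\pi_l\operatorname{tr}(T_lD)=(p/t_s)(q_l+o(1))$. By (2) and $\xi_l=o(\delta^2)$,
$$v_i^\top\Xi_lv_i-v_j^\top\Xi_lv_j=\frac{t_s\nu}{N}\Big(\phi_{il}-\phi_{jl}+\frac{\mathbb 1[l=s]}{\pi_s}-\frac{\mathbb 1[l=r]}{\pi_r}+o(\Delta)\Big).$$
By (3), the second part contributes $-\frac\nu2\sum_lq_l(\phi_{il}-\phi_{jl})-\nu\varrho/2+o(\nu\Delta)$.
- Apply (9) below to $(I+\Xi_s)^{1/2}H_2(I+\Xi_s)^{1/2}$ and to its analogue for $r$. Whp, for all $i$ and $j$ in these groups, both $v_i^\top H_2v_i$ and $v_j^\top H_2v_j$ equal $t_s\operatorname{tr}H_2/N+o(\nu)$. The third part contributes $o(\nu)$.

The terms in $\varrho$ cancel. By (1), expression (5) equals
$$\tfrac12\nu\Delta\,\big\{x^\top(e_i-e_j)-\Delta\big\}+o(\nu\Delta^2)\ge\big(\varepsilon/2-o(1)\big)\nu\Delta^2\to\infty.$$

*Step 3: The factor $R$ barely changes.* Fix any $i$ in group $s$ and $j$ in group $r$. Let $V^\vartheta$ be $V$ with rows $i$ and $j$ rotated through the angle $\vartheta$. At $\vartheta=\pi/2$, this has the same effect on $K$ as exchanging the labels. By Lemma S.2,
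$$\frac{d}{d\vartheta}\log R(K(V^\vartheta))=\Upsilon(V^\vartheta),\qquad\Upsilon(V)=v_i^\top H_3(K)\,v_j,$$
for a matrix function with $\|H_3\|\le Cm$ on $\mathcal N$.

For a large constant $C_2$, let
$$\mathcal G'=\{K\in\mathcal N,\ |v_i|^2+|v_j|^2\le C_2m/N\},$$
and let $\mathcal G$ be its subset where $\max_l\|\Xi_l\|\le\delta$. Whp $V\in\mathcal G$ for all pairs at once, and $V\in\mathcal G$ implies $V^\vartheta\in\mathcal G'$ for all $\vartheta$.

Given $K$ and $v_j$, the variable $\Upsilon$ is linear in a uniform unit vector of $\mathbb R^{N_s}$. On $\mathcal G'$ its coefficient vector has length at most $Cm\sqrt{m/N}$. Hence
$$\Pr[V\in\mathcal G',\ |\Upsilon(V)|>1]\le2e^{-cN^2/m^3}.$$
On $\mathcal N$ we have $\|H\|\le CN\delta$. So $\log f_S$ changes by at most $Cm\delta$ along a rotation that starts in $\mathcal G$. Rotations preserve the uniform measure, and therefore, for each $\vartheta$,
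$$\Pr[V\in\mathcal G,\ |\Upsilon(V^\vartheta)|>1]\le2e^{Cm\delta-cN^2/m^3}\le e^{-N^{1/3}}.$$
Also $|\Upsilon|\le C\nu$ on $\mathcal G'$. Integrate over $\vartheta$, apply Markov's inequality, and take a union bound over pairs. Whp every exchange between groups $s$ and $r$ changes $\log R$ by at most $2$.

*Step 4: Counting.* By Steps 1–3, whp there are sets of at least $n_0$ patients in groups $s$ and $r$ such that every exchange between them raises the density. Let $\mathcal A$ be the event that this holds and that $\operatorname{err}(z)\le k$.

Condition now only on the group sizes, so that $S$ is uniform over the corresponding labelings. For $(S,V)\in\mathcal A$, take an optimal relabeling of $z(V)$. At least $(n_0-k)^2$ of the exchanges involve two correctly classified patients. Each produces a labeling $S'$ with $f_{S'}(V)\ge f_S(V)$. The relabeled $z(V)$ differs from $S'$ in at most $k+2$ places, which include the exchanged pair.

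A given $(S',V)$ can thus arise in at most $\bar S!\,(k+2)^2$ ways. Summing over labelings and integrating over $V$ gives
$$(n_0-k)^2\Pr[\mathcal A]\le\bar S!\,(k+2)^2.$$
Hence $\Pr[\mathcal A]\to0$. ∎

### A.5 Proof of Corollary 1

(i) If $m\le N^{2/3}$, apply Theorem 1 and $\mathcal I\ge m^2\mathcal E/(16N)$. Otherwise, cover the sample by a bounded number of blocks of $p+1+\lfloor N^{2/3}\rfloor$ patients, each containing the first $\lfloor p/2\rfloor$ patients. Whp Theorem 1 gives no errors on any block and the common part meets every group. The labels can then be matched across blocks.

(ii) By passing to subsequences, it suffices to treat three cases. If $m\gg\sqrt N$, then $\mathcal I\le(1-\varepsilon)^2\log N$ and Theorem 2 applies. If $m\le0$, an invariant classifier is almost surely constant and makes at least $cN$ errors whp.

Finally, let $0<m\le C\sqrt N$ and take any $\eta_N\to0$. Add patients until the residual degrees of freedom reach $m'$. Let $m'/\sqrt N\to\infty$ so slowly that the new exponent satisfies $e^{-2\mathcal I'}\gg\eta_N+m'/N$. Applying $z$ to the original patients and giving the others a fixed label is an invariant classifier. Theorem 2 then implies $\Pr[\operatorname{err}(z)\le\eta_NN]\to0$. ∎

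### A.6 Proof of Corollary 2

Outcomes and regressors are bounded. Replacing $S$ by $\hat z$ therefore changes each within-group sample moment by $O_p(\operatorname{err}(\hat z)/N)$. Least squares is a smooth function of these moments near their limits. Apply Theorem 1, and note that $\liminf m/m^*>1/\sqrt2$ implies $\liminf\mathcal I/\log N>1/2$. ∎

### A.7 Lemma S.1

*In the centered model, $\max_s\|\Xi_s\|\le\delta$ whp.*

*Proof.* Split $v\in\mathbb R^N$ into group blocks $v^s$. For a probability vector $b$, let $\zeta(b)$ be the minimum of $|\mathbf X^\top v|$ subject to $|v^s|^2=b_s$ for all $s$. For a unit vector $y$, the null vector $Vy$ has $b_s=y^\top K_sy$. So it suffices to show that $\zeta(b)>0$ whenever $\max_s|b_s/a_s-1|\ge\delta$.

I use the comparison of Gordon (1985) with one Gaussian matrix per group, as in Akhtiamov et al. (2024). Write the $s$th block of $\mathbf X$ as $G_s\Sigma_s^{1/2}$. For $|u|\le1$ and $u^s=\Sigma_s^{1/2}u$, define
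$$\mathsf X_{vu}=\sum_s\big(v^{s\top}G_su^s+\gamma_s|v^s||u^s|\big),\qquad\mathsf Y_{vu}=\sum_s\big(|v^s|\,g_s'^\top u^s+|u^s|\,g_s^\top v^s\big),$$
where $G_s,\gamma_s,g_s,g_s'$ are independent and standard Gaussian. The covariance of $\mathsf X$ minus that of $\mathsf Y$, at $(v,u)$ and $(\bar v,\bar u)$, is
$$\sum_s\big(|v^s||\bar v^s|-v^{s\top}\bar v^s\big)\big(|u^s||\bar u^s|-u^{s\top}\bar u^s\big).$$
This is nonnegative and vanishes when $v=\bar v$. Under these conditions Gordon's theorem gives $\mathbb E\min_v\max_u\mathsf X\ge\mathbb E\min_v\max_u\mathsf Y$.

Take $u=w/|w|$, where $w=\Sigma(b)^{-1}\sum_s\sqrt{b_s}\,\Sigma_s^{1/2}g_s'\sim N(0,\Sigma(b)^{-1})$. Uniformly in $b$,
$$|w|\min_v\mathsf Y_{vu}\ge w^\top\Sigma(b)w-\sum_s\sqrt{b_s}\,|\Sigma_s^{1/2}w|\,|g_s|\ge p-\sum_s\sqrt{p\,\omega_s(b)N_s}-O_p(\sqrt N).$$
Probability vectors satisfy $\sum_s\sqrt{y_sy_s'}\le1-|y-y'|^2/8$. By Lemma 1, the right side is therefore at least $cN\delta^2-m-O_p(\sqrt N)$, and $N\delta^2=\sqrt{mN}$ dominates the other terms. Since $|w|\le C\sqrt N$ whp and $\max_u\mathsf Y\ge0$, we get $\mathbb E\zeta(b)\ge c\sqrt m-C$.

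The function $\zeta(b)$ is $C$-Lipschitz in $(G_s)$, so $\Pr[\zeta(b)\le1]\le e^{-cm}$. It is also $\|\mathbf X\|$-Lipschitz in $(\sqrt{b_s})$, and $\|\mathbf X\|\le C\sqrt N$ whp. A union bound over a net of mesh $1/N$ finishes the proof. ∎

### A.8 Lemma S.2

*In the centered model, the density of $V$ with respect to the uniform law on orthonormal frames is*
$$f_S(V)=c_{N,p}\det\Omega^{-1/2}R(K).$$
*The function $R$ depends on the labels only through the group sizes. On $\mathcal N$,*
$$|d\log R|\le Cm\sum_s\|dK_s\|_*.\tag{6}$$
*In particular, given $K$, the frames $U_s=V_sK_s^{-1/2}$ are independent and uniform.*

*Proof.* The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) states that, for $g\ge0$ on $\mathbb R^{N\times p}$,
$$\int g=c_{N,p}\int\!\!\int_{E^p}g(\mathbf x)\det(\mathbf x^\top\mathbf x)^{(N-p)/2}\,d\mathbf x\,dE,$$
where $E$ is a uniform $p$-dimensional subspace. For fixed $V$, the matrix $V^\top\mathbf X$ is Gaussian with covariance $\Omega$. This gives the stated density, with
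$$R=\mathbb E\big[\det(\mathbf X^\top\mathbf X)^{m/2}\,\big|\,V^\top\mathbf X=0\big].$$

*A formula for $R$.* Let $\mathbf X_s$ be the $s$th block of $\mathbf X$, and let $Z_s=V_s^\top\mathbf X_s\sim N(0,K_s\otimes\Sigma_s)$. Rotating the rows within each group gives
$$\mathbf X^\top\mathbf X=\mathbf X_0^\top\mathbf X_0+\sum_sZ_s^\top K_s^{-1}Z_s,$$
where $\mathbf X_0$ is independent of the $Z_s$ and has $N_s-m$ independent rows of type $s$.

Given $\sum_sZ_s=0$, stack $Z_1,\dots,Z_{\bar S-1}$ into $Z$. Its covariance $\mathcal C$ has blocks
$$\mathcal C_{sr}=\mathbb 1[s=r]\,K_s\otimes\Sigma_s-(K_s\otimes\Sigma_s)\Omega^{-1}(K_r\otimes\Sigma_r).$$
The sum over $s$ equals $Z^\top\{\operatorname{diag}(K_s^{-1})_{s<\bar S}+\mathbf 1\mathbf 1^\top\otimes K_{\bar S}^{-1}\}Z$. The matrix in braces has determinant $\prod_s\det K_s^{-1}$, because $\sum_sK_s=I$. Stacking $\mathbf X_0$ and $Z$ gives a $p\times p$ matrix $\mathbf Z$, and
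$$R=R_0\prod_s\det K_s^{-m/2},\qquad R_0=\mathbb E|\det\mathbf Z|^m.$$
The product satisfies (6), so it remains to treat $R_0$.

*The derivative of $R_0$.* Let $J=\nabla_Z\log|\det\mathbf Z|$, and let $\tilde{\mathbb E}$ be expectation with weight $|\det\mathbf Z|^m/R_0$. The second derivative of $|\det\mathbf Z|^m$ in the entries $Z_{\alpha j}$ and $Z_{\beta l}$ is
$$|\det\mathbf Z|^m\big(m^2J_{\alpha j}J_{\beta l}-mJ_{\alpha l}J_{\beta j}\big).$$
Gaussian integration by parts therefore gives $d\log R_0=\frac12\Lambda(d\mathcal C)$, where $\Lambda$ is the linear functional with
$$\Lambda(xy^\top\otimes Q)=\tilde{\mathbb E}\big[m^2\,x^\top JQJ^\top y-m\,y^\top JQJ^\top x\big].$$

For an operator $\mathcal T$, take infima over all decompositions $\mathcal T=\sum_nP_n\otimes Q_n$ with $Q_n$ of size $p\times p$:
$$\|\mathcal T\|_{(\infty)}=\inf\sum_n\|P_n\|\|Q_n\|,\qquad\|\mathcal T\|_{(1)}=\inf\sum_n\|P_n\|_*\|Q_n\|.$$
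The first norm is submultiplicative, and multiplying by $\mathcal T$ on either side increases the second by a factor of at most $\|\mathcal T\|_{(\infty)}$. With $\lambda=\|\tilde{\mathbb E}JJ^\top\|$, the Cauchy–Schwarz inequality gives
$$|\Lambda(\mathcal T)|\le2m^2\lambda\|\mathcal T\|_{(1)}.\tag{7}$$

Let $\mathcal C^0$ be the value of $\mathcal C$ at $\Xi=0$. On $\mathcal N$ the Neumann series for $\Omega^{-1}$ converges in the first norm. Hence
$$\|\mathcal C-\mathcal C^0\|_{(\infty)}\le C\delta,\qquad\|d\mathcal C\|_{(1)}\le C\sum_s\|dK_s\|_*.$$
By (7), it now suffices to prove $\lambda\le C/m$.

*A scaling identity.* For a unit vector $y\in\mathbb R^m$, let $P=I_{\bar S-1}\otimes yy^\top$ and $\mathcal P=P\otimes I_p$. Replacing $Z$ by $(I+\eta P)Z$ multiplies $R_0$ by $(1+\eta)^{m(\bar S-1)}$. Differentiate at $\eta=0$. Since $\mathcal P$ commutes with $\mathcal C^0$, (7) gives
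$$m(\bar S-1)=\tfrac12\Lambda(\mathcal P\mathcal C+\mathcal C\mathcal P)\ge\Lambda(\mathcal P\mathcal C^0)-C\delta m^2\lambda.$$

The blocks of $\mathcal C^0$ have the form $I_m\otimes Q_{sr}$. The block matrix $(Q_{sr})$ is the inverse of
$$\operatorname{diag}\big((a_s\Sigma_s)^{-1}\big)_{s<\bar S}+\mathbf 1\mathbf 1^\top\otimes(a_{\bar S}\Sigma_{\bar S})^{-1},$$
so its spectrum lies in $[c,C]$. Consequently,
$$\Lambda(\mathcal P\mathcal C^0)\ge(cm^2-Cm)\sum_{s<\bar S}\tilde{\mathbb E}\,|J^\top(\iota_s\otimes y)|^2.$$
The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So some $y$ makes the last sum at least $\lambda/\bar S$. Since $\delta\to0$, we obtain $\lambda\le C/m$. ∎

### A.9 Lemma S.3

*In the centered model, whp, for all $s$ and $r$,*
$$\|\Xi_s\|\le\delta,\qquad\langle\Xi_s,\Xi_r\rangle=\nu(\Gamma_{sr}+o(1)),\qquad\xi_s=o(\delta^2).\tag{8}$$
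I call $K$ *typical* when (8) holds, with fixed deterministic rates.

*Proof.* For a uniform frame, $K$ has the matrix Dirichlet density, proportional to $\prod_s\det K_s^{(N_s-m-1)/2}$ (Olkin and Rubin, 1964). Multiply this by $f_S$ and work on $\mathcal N$.

By (6), $\log R$ varies by $O(\delta m^2)$. Replacing $N_s-m-1$ by $p\pi_s$ also changes the log density by $O(\delta m^2)$, up to a constant. What remains is
$$\frac p2\sum_s\pi_s\log\det(I+\Xi_s)-\frac12\log\det\Big(I+\sum_s\pi_s\Xi_s\otimes T_s\Big).$$
The linear terms cancel because $\operatorname{tr}T_s=p$. Expanding to second order, the density of $\Xi$ on $\mathcal N$ is proportional to
$$\exp\{-\mathcal Q+O(\delta\mathcal Q+\delta m^2)\},\qquad\mathcal Q=\frac N4\sum_{s,r}L_{sr}\langle\Xi_s,\Xi_r\rangle.$$
Here I used $\mathcal Q\ge cN\sum_s\|\Xi_s\|_F^2$, which holds on the space $\sum_sa_s\Xi_s=0$.

Let $\gamma$ be the Gaussian law on that space with density proportional to $e^{-\mathcal Q}$. In an orthonormal basis of symmetric matrices, it consists of $m(m+1)/2$ independent $N(0,2\Gamma/N)$ vectors. Under $\gamma$, whp $\|\Xi_s\|\le C\delta^2$ and $\mathcal Q\le Cm^2$. Since the true law has mass at most one, its density relative to $\gamma$ on $\mathcal N$ is at most $e^{C\delta(\mathcal Q+m^2)}$.

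Under $\gamma$, the variable $2\mathcal Q$ is chi-squared with $O(m^2)$ degrees of freedom. By Cauchy–Schwarz, every event $\mathcal B\subset\mathcal N$ satisfies
$$\Pr[\mathcal B]\le e^{C\delta m^2}\gamma(\mathcal B)^{1/2}.$$
For fixed $\eta>0$, the events $|\langle\Xi_s,\Xi_r\rangle-\nu\Gamma_{sr}|>\eta\nu$ and $|\xi_s|>\eta\delta^2$ have $\gamma$-probability at most $e^{-c(\eta)m^2}$, by Bernstein's inequality and the Gaussian tail bound. Since $\delta\to0$, Lemma S.1 completes the proof. ∎

### A.10 Lemma S.4

In the centered model, let $u_i$ be the row of $U_s$ for patient $i$ in group $s$. Draw independent chi-squared variables $\chi_i^2$ with $N_s$ degrees of freedom. Given $K$, each $g_i=\chi_iu_i$ is standard Gaussian in $\mathbb R^m$. Define
$$\tilde e_i=\nu^{-1}\big(\delta^2(|g_i|^2-m),\ g_i^\top\Xi_1^\circ g_i,\dots,g_i^\top\Xi_{\bar S}^\circ g_i\big).$$

*(i) Whp, $\max_i|e_i-\tilde e_i|=o(1)$, $\max_i|h_i-t_{S_i}|=o(1)$ and $\sum_i|e_i|^2=o(N)$.*

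*(ii) Let $K$ be typical, $|x|\le C$, $\sigma(x)\le1+o(1)$ and $c\le y\le C\bar\Delta$. Then*
$$\Pr[x^\top\tilde e_i\ge y\mid K]\le\exp\{-(1+o(1))\nu y^2/4\},$$
*with equality if $\sigma(x)\to1$. Also $\Pr[|\tilde e_i|\ge C_1y\mid K]\le Ce^{-\nu y^2}$ for a constant $C_1$.*

*(iii) Whp, $\|W-\bar W\|=o(1)$.*

*Proof.* Condition on a typical $K$.

(i) For a symmetric matrix $D$ determined by $K$, Bernstein's inequality gives
$$|g_i^\top Dg_i-\operatorname{tr}D|\le\|D\|_F\log^2N\tag{9}$$
outside an event of probability $2e^{-c\log^2N}$. We may therefore use (9) for all $i$ at once. Similarly, $\chi_i^2=\pi_sN(1+o(\delta^2))$ for all $i$ in group $s$.

Since $v_i=K_s^{1/2}g_i/\chi_i$, we have $h_i=Na_s\,g_i^\top(I+\Xi_s)g_i/(m\chi_i^2)$. By (8) and (9),
$$\log h_i=\log t_s+(|g_i|^2-m)/m+o(\delta^2).$$
This proves the claims about $h_i$ and $e_{i0}$.

Next write $(I+\Xi_s)^{1/2}\Xi_r^\circ(I+\Xi_s)^{1/2}=\Xi_r^\circ+D$. Then $\operatorname{tr}D=\nu(\Gamma_{sr}+o(1))$ and $\|D\|_F\le C\delta\sqrt\nu$. By (9),
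$$m\,\hat v_i^\top\Xi_r^\circ\hat v_i=\frac{g_i^\top\Xi_r^\circ g_i+\nu\Gamma_{sr}+o(\nu)}{1+O(m^{-1/2}\log^2N+\delta^2)}=g_i^\top\Xi_r^\circ g_i+\nu\Gamma_{sr}+o(\nu).$$
Substitution into (2) gives $e_{ir}=\tilde e_{ir}+o(1)$. The last claim follows from $\mathbb E[|\tilde e_i|^2\mid K]=O(1/\nu)$.

(ii) We have $\nu x^\top\tilde e_i=g_i^\top Dg_i-\operatorname{tr}D$ with $D=x_0\delta^2I+\sum_rx_r\Xi_r^\circ$. Here $\|D\|_F^2=\nu(\sigma^2(x)+o(1))$ and $y\|D\|\to0$. For every fixed real $\eta$, it follows that
$$\log\mathbb E\big[e^{\eta y\nu x^\top\tilde e_i}\mid K\big]=\eta^2\nu y^2\big(\sigma^2(x)+o(1)\big).$$
Chernoff's bound with $\eta=1/2$ gives the inequality. The Gärtner–Ellis theorem, at speed $\nu y^2$, gives the equality. The bound on $|\tilde e_i|$ follows by taking $x$ to be small multiples of the signed coordinate vectors.

(iii) Let $\Pi$ remove the trace part of a symmetric matrix, and put $\Psi x=\sum_ix_i\Pi(\hat v_i\hat v_i^\top)$. Then $W=\Psi^*\Psi-(1-1/m)I$.

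Represent $U_s=G_s(G_s^\top G_s)^{-1/2}$, with standard Gaussian matrices $G_s$ independent of $K$. Let $o_i$ be their normalized rows, which are independent and uniform on the sphere. Put $\Phi x=\sum_ix_i\Pi(o_io_i^\top)$. Lemma 2.1 of Bandeira et al. (2024) states that, whp, the matrix with entries $(o_i^\top o_j)^2$ is within
$$C\big(1/m+\sqrt{N/m^2}+N/m^2\big)$$
of its mean in operator norm. That mean is $(1-1/m)I+\mathbf 1\mathbf 1^\top/m$, so $\|\Phi^*\Phi-I\|=o(1)$.

Let $Q_s=(I+\Xi_s)^{1/2}(G_s^\top G_s/N_s)^{-1/2}$. Whp $\|G_s^\top G_s/N_s-I\|\le C\delta^2$. Then $\|Q_s-I\|\le C\delta$ and $\|\Pi(Q_sQ_s^\top)\|_F\le C\sqrt\nu$. With $\alpha_i=|Q_so_i|^{-2}=1+O(\delta)$,
$$\Pi(\hat v_i\hat v_i^\top)=\alpha_i\,\Pi\big(Q_s\Pi(o_io_i^\top)Q_s^\top\big)+\alpha_i\,\Pi(Q_sQ_s^\top)/m.$$
Summed against $x_i$, the first terms give $\Phi x+O(\delta|x|)$. The second terms give $O(|x|)$ in general, and $O(\delta|x|)$ when $x$ sums to zero in every group. So $\|\Psi\|\le C$, and $x^\top(W-\bar W)x=o(|x|^2)$ uniformly on the complement of the span of the $\mathbf 1_r$.

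With $w^r$ as in Section A.3, we have $((W-\bar W)w^r(S))_i=e_{ir}$. Also $w^r(S)=\mathbf 1_r/\pi_r+o(1)$ entrywise. Part (i) now gives $|(W-\bar W)\mathbf 1_r|=o(\sqrt N)$. Since $W-\bar W$ is symmetric, its norm is $o(1)$. ∎

### A.11 Lemma S.5

*With an intercept and arbitrary means, the conclusions of Lemma S.4 still hold, with $K$ and $\tilde e_i$ taken from an auxiliary centered model.*

*Proof.* Choose a $p\times(p-\bar S)$ matrix $Q$ with orthonormal columns orthogonal to all the means. Then $\mathbf XQ$ follows a centered model, whose objects I mark with primes.

The matrix $Q(Q^\top\Sigma(b)Q)^{-1}Q^\top-\Sigma(b)^{-1}$ has bounded rank and bounded norm. So $\omega'(a)=\pi+O(1/p)$, and Lemma 1 gives $a'=a+O(1/p)$ and $F'=F+O(1/p)$. The feature centers and $\bar W$ thus change by $o(1)$. It remains to compare the features and the matrices $W$.

*Delocalization.* The matrix $\Theta=M'-M$ is a projection of rank $\bar S+1$. Let $\mathcal W$ be the span of the ranges of $\Theta$ and of the matrices $M'\operatorname{diag}(\mathbf 1_r)\Theta$. It has bounded dimension. Let $d_i$ be the $i$th diagonal entry of the projection onto $\mathcal W$.

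The law of $\mathcal W$ is invariant under within-group rotations that fix every $\mathbf 1_s$. A uniform such rotation of a unit vector has sub-Gaussian coordinates of scale $C/\sqrt N$. Hence
$$\max_id_i\le\log^2N/N\ \text{ whp},\qquad\sum_id_i^2=O_p(1/N).$$

*Features.* Let $P=V'^\top MV'$. Identity (2) holds for $M$ with $v_i=Pv_i'$ and $\Xi_r=P\Xi_r'P$. The space $V'^\top\mathcal W$ contains the ranges of $I-P$ and $\Xi_r'(I-P)$. The projection of $\hat v_i'$ onto it has squared length $O(\log^2N/m)$. Therefore
$$\frac{h_i}{h_i'}=1+O\Big(\frac{\log^2N}m\Big),\qquad\hat v_i^\top\Xi_r\hat v_i=\hat v_i'^\top\Xi_r'\hat v_i'+O\Big(\frac{\delta\log^2N}m\Big),\qquad\xi_r=\xi_r'+O\Big(\frac\delta m\Big).$$
By (2), $\max_i|\phi_i(S)-\phi_i'(S)|=o(1)$.

*The matrix $W$.* Write $\circ$ for the entrywise product. The Schur product theorem gives
$$0\preceq M'\circ M'-M\circ M\preceq2M'\circ\Theta.$$
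For a unit vector $y$, we have $(y^\top\hat v_i')^2=(\Psi'^*(yy^\top))_i+1/m'$. Since $\|\Psi'\|\le C$ and $N\ll m^2$, this gives $\sum_i(y^\top v_i')^4\le C(m/N)^2$. Expanding $\Theta$ in an orthonormal basis and applying Cauchy–Schwarz,
$$\|M'\circ\Theta\|\le C\sup_{|y|=1}\sum_id_i\,(y^\top v_i')^2=O_p(mN^{-3/2}).$$
Since $M_{ii}\ge cm/N$, replacing $M\circ M$ by $M'\circ M'$ in
$$W=\operatorname{diag}(M)^{-1}(M\circ M)\operatorname{diag}(M)^{-1}-\mathbf 1\mathbf 1^\top/m-(1-1/m)I$$
changes it by $O_p(\sqrt N/m)$ in norm.

After this replacement, the first term is $\operatorname{diag}(\alpha)\Psi'^*\Psi'\operatorname{diag}(\alpha)+\alpha\alpha^\top/m'$, where now $\alpha_i=M'_{ii}/M_{ii}$. The bounds on $d_i$ give $\max_i|\alpha_i-1|=o(1)$ and $|\alpha-\mathbf 1|=O_p(\sqrt N/m)$. So $\|\alpha\alpha^\top/m'-\mathbf 1\mathbf 1^\top/m\|=O_p(N/m^2)$. Altogether, $\|W-W'\|=o(1)$ whp. ∎

## B The Residual K-means Algorithm

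**Algorithm 1.** The inputs are $\mathbf X$ and $\bar S$.

1. **The Initialization Step.**
   - Compute $M$, $h$ and $W$ as in Definition 3.
   - Cluster the rows of the best rank-$\bar S$ approximation of $W$ with a polynomial-time constant-factor K-means approximation, such as that of Kanungo et al. (2004). Call the labels $z^{(0)}$ and the group shares $\hat\pi$.

2. **The Estimation Step.**
   - Let $\hat\theta_s$ be the coordinatewise median of $\phi_i(z^{(0)})$ over the patients with $z_i^{(0)}=s$. Put $\hat B_{sr}=(\hat\theta_{sr}+\hat\theta_{rs})/2$.
   - With $\Pi_0=I-\mathbf 1\mathbf 1^\top/\bar S$, put $\hat L=\big(\Pi_0\{\hat B+\operatorname{diag}(1/\hat\pi_s)\}\Pi_0\big)^+$ and $\hat{\mathbf L}=\operatorname{diag}(1,\hat L)$.

3. **The Classification Step.** Repeat the following update $\lceil\log_2N\rceil$ times, and return the final labels $\hat z$:
$$z_i^{(n+1)}=\arg\min_{s\in\mathcal S}\ \big(\phi_i(z^{(n)})-\hat\theta_s\big)^\top\hat{\mathbf L}\big(\phi_i(z^{(n)})-\hat\theta_s\big),\qquad i\in[N].$$

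Ties are broken by a fixed rule. If a group becomes empty, the algorithm returns the current labels.
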